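\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\FI}{\operatorname{FI}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Df}[2]{D_f(#1\Vert #2)}
\newcommand{\dd}{\,\mathrm{d}}

\title{\textbf{Statistical Error of MAUVE Scores:\\ A Short Proof Without the Missing Mass}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MAUVE scores evaluate a generative model through $f$-divergences between
histograms. The main theorem of \citet{pillutla2023mauve} bounds the error of
the plug-in estimator of such a divergence on a countable alphabet. Its proof
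treats observed and unobserved symbols separately and estimates a weighted
missing mass. We give a short proof that needs neither step: we bound the slope
of the generator, integrate once, and sum over the alphabet. This proves the
theorem under its original assumptions and with its original constants, and it
shows that the missing mass terms can be deleted. A variant of the argument
removes the logarithmic factor from the rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

A generative model $Q$ can be judged by how far it lies from the data
distribution $P$. The MAUVE scores of \citet{pillutla2023mauve} measure this gap
by summarizing a curve of $f$-divergences, which generalizes the KL divergence
frontier of \citet{djolonga2020precision}. In practice, both distributions are
quantized, and each divergence is computed from histograms $\hat P_n$ and
$\hat Q_n$ of $n$ samples.

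The main guarantee for this procedure is Theorem~10 of
\citet{pillutla2023mauve}. It bounds
$\E|\Df{\hat P_n}{\hat Q_n}-\Df{P}{Q}|$ with no lower bound on the
probabilities, no bound on their ratios, and no need for a finite alphabet. The
difficulty is that $f'$ may diverge at zero, so that $D_f$ need not be Lipschitz
in total variation.

We observe that this singularity can be handled before any sample is drawn. The
generator is $O(\log(1/\varepsilon))$-Lipschitz up to an additive error
$O(\varepsilon)$. Since $\Df{P}{Q}$ averages values of $f$ with weights $Q_l$
that sum to one, the additive error is still $O(\varepsilon)$ after summation,
however large the alphabet is. At $\varepsilon=n^{-2}$ it is negligible.

\subsection{Contributions}

\paragraph{A Short Proof of the Error Bound (Sections~\ref{sec:bounds} and~\ref{sec:proof}).}
We derive the theorem from one deterministic inequality and the variance of a
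binomial variable. The proof uses no external results beyond elementary calculus
and probability. It gives a bound with no missing mass terms and with constants
no larger than the original ones.

\paragraph{Extensions (Section~\ref{sec:ext}).}
A second bound on the slope gives the rate $O(\sqrt{k/n})$ on $k$ symbols, in
place of $O((\sqrt{k/n}+k/n)\log n)$. We also record consequences for smoothed
estimators and for the total error. The main proof does not depend on this
material.

\paragraph{Previous Papers.}
The only earlier proof that we know is the one given by
\citet{liu2021divergence} and again in Appendix~B of \citet{pillutla2023mauve}.
The latter version rests on six lemmas. We keep two of its facts, namely
$f'\le f^*(0)$ and the variance bound on $\E\|\hat P_n-P\|_1$, and prove each in
a line. We also keep its device of changing one argument of $D_f$ at a time. Its
approximate Lipschitz lemma, proved by a second-order expansion and a case
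analysis, is replaced by Lemma~\ref{lem:cont}. The split into observed and
unobserved symbols, the missing mass lemma, and the two inequalities behind that
lemma are no longer needed.

\section{Background and Setup}\label{sec:background}

Distributions are on a countable alphabet indexed by $l$, unless stated
otherwise. We write $\hat P_n$ and $\hat Q_n$ for the empirical distributions of
$n$ i.i.d.\ samples from $P$ and from $Q$. Logarithms are natural,
$a\vee b=\max\{a,b\}$, $a_+=a\vee 0$, $\log_+a=(\log a)_+$, and
$\|P'-P\|_1=\sum_l|P'_l-P_l|$.

\begin{definition}\label{def:fdiv}
Let $f:(0,\infty)\to[0,\infty)$ be convex with $f(1)=0$. Its conjugate is
$f^*(t)=tf(1/t)$, and both functions are extended to $0$ by their limits. The
$f$-divergence is
\[
  \Df{P}{Q}=\sum_l\psi(P_l,Q_l),
\]
where $\psi(p,q)=qf(p/q)$ for $q>0$ and $\psi(p,0)=pf^*(0)$.
\end{definition}

Conjugation exchanges the arguments: $\Df{P}{Q}=D_{f^*}(Q\Vert P)$. The leading
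example is the \emph{frontier integral}
\[
  \FI(P,Q)=2\int_0^1\big(\lambda\,\KL(P\Vert R_\lambda)
  +(1-\lambda)\,\KL(Q\Vert R_\lambda)\big)\dd\lambda,
  \qquad R_\lambda=\lambda P+(1-\lambda)Q .
\]
We work under the hypotheses of \citet{pillutla2023mauve}.

\begin{assumption}\label{asmp}
The function $f$ is of class $C^2$ on $(0,\infty)$, $f'(1)=0$, and the following
hold with finite constants.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=3.5em,noitemsep]
\item $f(0)=C_0$ and $f^*(0)=C_0^*$.
\item $|f'(t)|\le C_1(1\vee\log(1/t))$ and
      $|(f^*)'(t)|\le C_1^*(1\vee\log(1/t))$ for $0<t<1$.
\item $tf''(t)\le 2C_2$ and $t(f^*)''(t)\le 2C_2^*$ for $t>0$.
\end{enumerate}
\end{assumption}

If $f$ satisfies the assumption, then so does $f^*$, with starred and unstarred
constants exchanged. Convexity gives $0\le\psi(p,q)\le C_0^*p+C_0q$, so the
series defining $D_f$ converges absolutely. The frontier integral satisfies the
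assumption with $C_0=C_0^*=C_2=C_2^*=1/2$ and $C_1=C_1^*=1$, as we check in
Appendix~\ref{app:fi}.

\section{Plug-in Estimation of $f$-Divergences}\label{sec:main}

We state the bounds in Section~\ref{sec:bounds}, prove them in
Section~\ref{sec:proof}, and turn to extensions in Section~\ref{sec:ext}.

\subsection{Estimation Error Bounds}\label{sec:bounds}

The original theorem involves two functionals, the second of which is the
weighted missing mass:
\[
  \alpha_n(P)=\sum_l\sqrt{P_l/n},\qquad
  \beta_n(P)=\E\sum_{l:\,\hat P_{n,l}=0<P_l}P_l\big(1\vee\log(1/P_l)\big).
\]

\begin{theorem}[\citealp{pillutla2023mauve}, Theorem 10]\label{thm:orig}
Let Assumption~\ref{asmp} hold, let $n\ge3$, and let
$k\in\mathbb{N}\cup\{\infty\}$ be the larger of the support sizes of $P$ and
$Q$. Then
\begin{align}
\E\big|\Df{\hat P_n}{\hat Q_n}-\Df{P}{Q}\big|
&\le (C_1\log n+C_0^*\vee C_2)\,\alpha_n(P)
   +(C_1^*\log n+C_0\vee C_2^*)\,\alpha_n(Q)\nonumber\\
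&\quad+(C_1+C_0^*\vee C_2)\,\beta_n(P)
   +(C_1^*+C_0\vee C_2^*)\,\beta_n(Q).\label{eq:oracle}
\end{align}
If $k<\infty$, then with $c_1=C_1+C_1^*$ and
$c_2=(C_0^*\vee C_2)+(C_0\vee C_2^*)$,
\begin{equation}\label{eq:free}
\E\big|\Df{\hat P_n}{\hat Q_n}-\Df{P}{Q}\big|
\le(c_1\log n+c_2)\left(\sqrt{\frac kn}+\frac kn\right),
\end{equation}
and, for an absolute constant $C$,
\begin{equation}\label{eq:fi}
\E\big|\FI(\hat P_n,\hat Q_n)-\FI(P,Q)\big|
\le C\left(\sqrt{\frac kn}+\frac kn\right)\log n .
\end{equation}
\end{theorem}

We prove it in the following stronger form.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asmp}, for all $P,Q$ and all $n\ge3$,
\begin{align}
\E\big|\Df{\hat P_n}{\hat Q_n}-\Df{P}{Q}\big|
&\le\Big(C_1\log n+\frac{C_0^*+C_2}{2}\Big)\alpha_n(P)\nonumber\\
&\quad+\Big(C_1^*\log n+\frac{C_0+C_2^*}{2}\Big)\alpha_n(Q).\label{eq:main}
\end{align}
\end{theorem}

All three parts of Theorem~\ref{thm:orig} follow. First, an average is at most a
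maximum, so \eqref{eq:main} gives \eqref{eq:oracle} without its second line.
Second, the Cauchy--Schwarz inequality gives
$\alpha_n(P),\alpha_n(Q)\le\sqrt{k/n}$, hence \eqref{eq:free} without the term
$k/n$. Third, the constants of the frontier integral give the bound
$(2\log n+1)\sqrt{k/n}$, hence \eqref{eq:fi} with $C=3$.

\subsection{Proof of the Statistical Error Bound}\label{sec:proof}

We start with a continuity bound that is uniform in $Q$ and in the size of the
alphabet.

\begin{lemma}\label{lem:cont}
Under Assumption~\ref{asmp}, for all distributions $P,P',Q$ and all
$0<\varepsilon\le1/e$,
\[
  \big|\Df{P'}{Q}-\Df{P}{Q}\big|
  \le\frac{C_0^*+C_1\log(1/\varepsilon)}{2}\,\|P'-P\|_1+2C_2\varepsilon .
\]
\end{lemma}

\begin{proof}
Put $L=C_1\log(1/\varepsilon)$. Convexity gives
$f'(u)\le\lim_{v\to\infty}f(v)/v=C_0^*$. We also have $f'(\varepsilon)\ge-L$ by
(A2), and $0\le f''(u)\le2C_2/u$ by convexity and (A3). Therefore
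\[
  -L-2C_2\log_+(\varepsilon/u)\le f'(u)\le C_0^*\qquad\text{for all }u>0 .
\]
Integrate between $s$ and $t$. Since
$\int_0^\infty\log_+(\varepsilon/u)\dd u=\varepsilon$, we get
\[
  f(t)-f(s)\le C_0^*(t-s)_++L(s-t)_++2C_2\varepsilon
  \qquad\text{for all }s,t\ge0 .
\]
Taking $s=P_l/Q_l$ and $t=P'_l/Q_l$ and multiplying by $Q_l$ gives
\[
  \psi(P'_l,Q_l)-\psi(P_l,Q_l)
  \le C_0^*(P'_l-P_l)_++L(P_l-P'_l)_++2C_2\varepsilon\,Q_l .
\]
This also holds when $Q_l=0$, since the left side is then $C_0^*(P'_l-P_l)$.
Now sum over $l$, using
$\sum_l(P'_l-P_l)_+=\sum_l(P_l-P'_l)_+=\frac12\|P'-P\|_1$ and $\sum_lQ_l=1$.
Exchanging $P$ and $P'$ gives the absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\operatorname{Var}(\hat P_{n,l})\le P_l/n$, we have
$\E\|\hat P_n-P\|_1\le\alpha_n(P)$. Take $\varepsilon=n^{-2}$. Since
$\sqrt{P_l}\ge P_l$ and $n\ge3$, we have
$\alpha_n(P)\ge n^{-1/2}\ge4\varepsilon$. Lemma~\ref{lem:cont} therefore yields
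\[
  \E\big|\Df{\hat P_n}{\hat Q_n}-\Df{P}{\hat Q_n}\big|
  \le\Big(\frac{C_0^*}{2}+C_1\log n\Big)\alpha_n(P)+\frac{C_2}{2}\,\alpha_n(P),
\]
which is the first term of \eqref{eq:main}. The same argument for $f^*$ bounds
$\E|\Df{P}{\hat Q_n}-\Df{P}{Q}|$ by the second term. The triangle inequality
finishes the proof.
\end{proof}

\subsection{Extensions and Variants}\label{sec:ext}

\paragraph{Removing the Logarithm.}
Bounding the slope by a power of $u$ removes the factor $\log n$. The constants
$C_1$ and $C_1^*$ then change places, so this variant improves the rate of
\eqref{eq:oracle} but does not reproduce its coefficients.

\begin{proposition}\label{prop:nolog}
Let Assumption~\ref{asmp} hold, except possibly for \textup{(A3)}. For all
$n\ge1$,
\[
  \E\big|\Df{\hat P_n}{\hat Q_n}-\Df{P}{Q}\big|
  \le(C_0^*+2C_1^*)\,\alpha_n(P)+(C_0+2C_1)\,\alpha_n(Q).
\]
In particular, $\E|\FI(\hat P_n,\hat Q_n)-\FI(P,Q)|\le5\sqrt{k/n}$.
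\end{proposition}

\begin{proof}
On $(0,1)$ we have $1\vee\log(1/u)\le u^{-1/2}$, and on $[1,\infty)$ we have
$0\le f'\le C_0^*$. Thus $|f'(u)|\le C_0^*+C_1u^{-1/2}$ for all $u>0$.
Integrating and rescaling as in Lemma~\ref{lem:cont} gives, for all
$p,p',q\ge0$,
\[
  |\psi(p',q)-\psi(p,q)|\le C_0^*|p'-p|+2C_1\sqrt q\,\big|\sqrt{p'}-\sqrt p\big| .
\]
Next, $\E(\hat P_{n,l}^{1/2}-P_l^{1/2})^2\le1/n$. Indeed, the left side vanishes
if $P_l=0$ and is at most $\operatorname{Var}(\hat P_{n,l})/P_l$ otherwise. By
the Cauchy--Schwarz inequality,
$\E[\hat Q_{n,l}^{1/2}|\hat P_{n,l}^{1/2}-P_l^{1/2}|]\le\sqrt{Q_l/n}$. Summing
over $l$,
\[
  \E\big|\Df{\hat P_n}{\hat Q_n}-\Df{P}{\hat Q_n}\big|
  \le C_0^*\alpha_n(P)+2C_1\alpha_n(Q).
\]
The same argument for $f^*$ bounds $\E|\Df{P}{\hat Q_n}-\Df{P}{Q}|$ by
$C_0\alpha_n(Q)+2C_1^*\alpha_n(P)$. Add the two bounds.
\end{proof}

\paragraph{Estimation Error With Smoothing.}
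On an alphabet of size $k$, let $\hat P^b_{n,l}=(n\hat P_{n,l}+b)/(n+kb)$ with
$n\ge3$ and $0<b\le1$. By the triangle inequality,
\[
  \E\|\hat P_n^b-P\|_1\le a(P):=\frac{n\alpha_n(P)+b\sum_l|1-kP_l|}{n+kb}.
\]
Put $N=n/b+k\ge4$. Then $a(P)\ge\sqrt n/(bN)\ge4N^{-2}$, so the proof of
Theorem~\ref{thm:main} applies with $\varepsilon=N^{-2}$. It gives
\eqref{eq:main} for $(\hat P_n^b,\hat Q_n^b)$, with $a$ in place of $\alpha_n$
and $\log N$ in place of $\log n$. This recovers the add-constant bound of
\citet[Theorem~12]{pillutla2023mauve} in the range $b\le1$, which includes the
Krichevsky--Trofimov and Laplace estimators.

\paragraph{Total Error.}
Let $P,Q$ be distributions on any measurable space, and let
$P_{\mathcal S},Q_{\mathcal S}$ be their quantizations by a fixed partition
$\mathcal S$ with $k$ cells. Proposition~\ref{prop:nolog} and the triangle
inequality give
\[
  \E\big|\FI(\hat P_{\mathcal S,n},\hat Q_{\mathcal S,n})-\FI(P,Q)\big|
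  \le\tfrac52\big(\alpha_n(P_{\mathcal S})+\alpha_n(Q_{\mathcal S})\big)
  +\big|\FI(P_{\mathcal S},Q_{\mathcal S})-\FI(P,Q)\big| .
\]
If the last term is $O(1/k)$, the total error is $O(\sqrt{k/n}+1/k)$. This gives
Theorem~14 of \citet{pillutla2023mauve} without its logarithmic factor and its
missing mass terms.

\section{Related Work}\label{sec:related}

We review the continuity bounds closest to Lemma~\ref{lem:cont}, and then
related methods in estimation.

\subsection{Continuity of Information Divergences}

Bounds of order $\delta\log(1/\delta)$ at total variation distance $\delta$ go
back to the entropy inequality of \citet{fannes1973continuity}, which depends on
the dimension. \citet[Theorem~11]{audenaert2014skew} proves dimension-free
continuity bounds in each argument of the quantum skew divergence. In the
classical case, these cover the coordinates of the KL frontier.
Lemma~\ref{lem:cont} is a bound of this kind for every generator satisfying
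Assumption~\ref{asmp}.

\citet[Section~5.2]{hirche2024quantum} study the continuity of $f$-divergences
in the first argument. For the KL divergence, their bound is the total variation
distance times the range of the log-likelihood ratio, that is, the range of
$f'(P_l/Q_l)$. The first term of Lemma~\ref{lem:cont} has the same form. That
range is infinite if some $P_l=0<Q_l$, and the cutoff $\varepsilon$ is what lets
us allow such empty bins.

\subsection{Statistical Estimation of Information Divergences}

Replacing a function by a Lipschitz one at the cost of a small uniform error is
a standard device of approximation theory \citep{devore1993constructive}.
Approximation methods are used to analyze plug-in estimators by
\citet{jiao2017maximum} and, for divergences, by \citet{han2020minimax}. Our
contribution is to apply this device to the generator, where the errors are
weighted by $Q_l$ and so do not accumulate over the alphabet.

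For the Jensen--Shannon divergence, a rate without the logarithm can also be
deduced from the fact that its square root is a metric \citep{endres2003metric}.
Proposition~\ref{prop:nolog} needs neither symmetry nor a triangle inequality
for $\sqrt{D_f}$.

\appendix

\section{Properties of the Frontier Integral}\label{app:fi}

\citet{liu2021divergence} show that the frontier integral is an $f$-divergence
satisfying Assumption~\ref{asmp}. We verify this directly, so that the proof of
\eqref{eq:fi} is self-contained.

\begin{property}
The frontier integral is an $f$-divergence satisfying Assumption~\ref{asmp} with
$C_0=C_0^*=C_2=C_2^*=1/2$ and $C_1=C_1^*=1$.
\end{property}

\begin{proof}
Write $r=\lambda t+1-\lambda$. Expanding the two KL divergences and applying
Tonelli's theorem shows that $\FI=D_f$ for
\[
  f(t)=2\int_0^1(\lambda t\log t-r\log r)\dd\lambda ,
\]
whose integrand is nonnegative by the convexity of $x\log x$. The substitution
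$\lambda\mapsto1-\lambda$ gives $f^*=f$. We have $f(1)=0$ and
$f(0)=-2\int_0^1\lambda\log\lambda\dd\lambda=1/2$. Differentiating under the
integral and using $r\ge1-\lambda$,
\[
  f'(t)=2\int_0^1\lambda\log\frac tr\dd\lambda,\qquad
  0\le f''(t)=\frac2t\int_0^1\frac{\lambda(1-\lambda)}{r}\dd\lambda\le\frac1t .
\]
Thus $f'(1)=0$, and integrating $f''$ gives $|f'(t)|\le\log(1/t)$ on $(0,1)$.
\end{proof}

\section{The Constants in the Earlier Proof}\label{app:const}

The approximate Lipschitz lemma in Appendix~B.1 of \citet{pillutla2023mauve}
asserts that
\[
  |\psi(p',q)-\psi(p,q)|
  \le\Big(C_1\Big(1\vee\log\frac1{p\vee p'}\Big)+C_0^*\vee C_2\Big)|p'-p| .
\]
Its proof has an extra factor $1/2$ in the integral form of the Taylor
remainder, and the inequality can fail as stated. To see this, let
$f(t)=t\log t-t+1$ for $t\le1$ and $f(t)=(t-1)^2/(2t)$ for $t\ge1$.
Assumption~\ref{asmp} holds with $C_0=C_1=C_1^*=1$ and $C_0^*=C_2=C_2^*=1/2$. At
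$(p,p',q)=(0,1/e,1)$, the left side is $2/e$ and the right side is $3/(2e)$.

Doubling $C_2$ and $C_2^*$ repairs that argument and leaves its rates unchanged.
Our proof does not use this lemma, and it shows that Theorem~\ref{thm:orig} is
true with the constants originally stated.

\end{document}
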